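# High Powers of Glorot Matrices: Exact Worst-Case Growth and a Length Barrier for Gaussian Recurrences

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-case response of a linear recurrent network is governed by the operator norms of the powers of its weight matrix. For a Glorot matrix $W$ of width $n$, classical results describe these norms when the exponent $t$ is fixed, or when $t\to\infty$ at fixed width. In this work, we connect the two regimes. For complex Glorot initialization with spectral radius $\rho$, we prove that
$$\|W^t\|^2=(1+o(1))\min_{r\ge\rho,\;r>1}\frac{r^{2t+2}}{r^2-1}$$
for every joint scaling of $t$ and $n$ outside a window around $t=\sqrt{n/\log n}$. Inside the window, the formula holds up to logarithmic factors. This determines the largest hidden state that arbitrary, temporally correlated inputs can produce over long sequences. We also find the limiting law of the stability margin of rescaled Glorot initialization, which has order $n^{-3/4}(\log n)^{-1/4}$. Finally, we show that no circularly symmetric Gaussian initialization, whatever its covariance, controls the second and fourth moments of the signal beyond $O(\sqrt n)$ steps.

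## 1 Introduction

Linear recurrences are a basic component of long-range sequence models (Orvieto et al., 2023). They apply one matrix many times, so their behavior at initialization depends on high powers of a random matrix.

Bar et al. (2025) showed that Glorot initialization is unstable in this setting. Its spectral radius slightly exceeds one, and the expected signal energy begins to grow at lengths of order $\sqrt n$. They proposed a rescaling that moves the spectral radius below one with prescribed probability. Their analysis gives a lower bound for independent Gaussian inputs. They left open both an exact description and the case of temporally correlated inputs, and identified high matrix powers as the obstacle.

The difficulty is that a Glorot matrix is far from normal. Gelfand's formula gives $\|W^t\|^{1/t}\to\rho$ at fixed width, but hides a prefactor that diverges with $n$. Averages over inputs also miss the few directions that are amplified most.

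Our contributions are the following:

- **Norm of matrix powers.** One formula gives $\|W^t\|$, with its constant, on both sides of a transition at $t=\sqrt{n/\log n}$ (Section 4). Beyond the transition, $W^t$ is close in relative operator norm to a small diagonal recurrence multiplied by $(n/\log n)^{1/4}$.

- **Arbitrary inputs.** For long sequences, we find the largest hidden state over all bounded inputs. A pure sinusoid is asymptotically the worst input (Section 5.1).

- **Stability margin of rescaled Glorot.** We obtain the limiting law of its input-to-state gain and of its distance to instability (Section 5.2).

- **A barrier for Gaussian initialization.** Among complex Gaussian schemes, no variance profile, mask, weight sharing or rescaling improves on the length $\sqrt n$, as measured by second and fourth moments (Section 6).

## 2 Related Work

**Powers of random matrices.** For fixed $t$, Bai and Yin (1986) proved $\limsup_n\|W^t\|\le t+1$. The exact limit follows from strong convergence (Haagerup and Thorbjørnsen, 2005) and the norm of the powers of a circular element (Oravecz, 2001; Larsen, 2002). A recent preprint (arXiv:2612.38259) obtains Airy statistics for real Ginibre products with a growing number of factors, and also discusses words with repeated factors, including powers. Our long-sequence results concern a different mechanism, in which individual eigenvalues determine the norm.

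**Signal propagation in the double-scaling limit.** The closest works are Seleznova (2026) and Seleznova and Dörnemann (2026). The first computes the mean of $n^{-1}\|W^t\|_F^2$ exactly. The second determines the growth of its fixed moments. Both concern the average squared singular value, whereas we determine the largest one. Pennington et al. (2017) showed that independent Gaussian layers cannot achieve dynamical isometry, and Hanin and Rolnick (2018) used the mean and variance of the signal energy as stability criteria. Section 6 gives obstructions of these two kinds for recurrent weights with arbitrary covariance.

**Non-normality at the spectral edge.** Eigenvector overlaps were introduced by Chalker and Mehlig (1998). We use the product representation and the two-vector recursion developed by Bourgade and Dubach (2020). The scale $n^{-3/4}$ for the least singular value at a fixed edge point appears in Cipolloni et al. (2020). Our treatment of short sequences adapts the trisection argument of Chapuy (2011).

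## 3 Problem Setup

We write $\|\cdot\|$ for Euclidean and operator norms. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. For random quantities, $o(1)$ refers to convergence in probability.

### 3.1 Linear Recurrent Layer

Given inputs $x_s\in\mathbb C^n$ and $h_0=0$, the hidden states are
$$h_t=Wh_{t-1}+x_t=\sum_{k=0}^{t-1}W^kx_{t-k}.$$
The matrix $W^t$ is also the Jacobian across $t$ steps. Its norm is therefore the largest amplification of both signals and gradients.

### 3.2 Glorot Initialization and Its Rescaling

Under complex Glorot initialization, the entries of $W$ are independent circularly symmetric Gaussians of variance $1/n$. Order the eigenvalues so that $|\lambda_1|\ge\dots\ge|\lambda_n|$, and put $\rho=|\lambda_1|$.

**Theorem 3.1 (Spectral radius; Rider, 2003).** *Let $\gamma_n=\log(n/(2\pi\log^2n))$, and define $\zeta_n$ by*
$$\rho=1+\sqrt{\frac{\gamma_n}{4n}}+\frac{\zeta_n}{\sqrt{4\gamma_nn}}.$$
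*Then $\mathbb P(\zeta_n\le x)\to\exp(-e^{-x})$.*

In particular,
$$\rho^2=1+(1+o(1))\kappa,\qquad\text{where}\quad\kappa:=\sqrt{\frac{\log n}{n}}.$$
For a fixed $\alpha\in\mathbb R$, the rescaled initialization of Bar et al. is
$$\widetilde W=W/r_n,\qquad r_n=1+\sqrt{\frac{\gamma_n}{4n}}+\frac{\alpha}{\sqrt{4\gamma_nn}}.$$
Its spectral radius is below one exactly when $\zeta_n<\alpha$.

## 4 Norms of Powers of Glorot-Initialized Matrices

Let $L_t=(t+1)^{t+1}/t^t$, so that $L_t\sim et$ as $t\to\infty$. Define
$$\Phi_t:=\min_{r\ge\rho,\;r>1}\frac{r^{2t+2}}{r^2-1}=\begin{cases}L_t,&\rho^2\le1+1/t,\\[2pt] \rho^{2t+2}/(\rho^2-1),&\rho^2>1+1/t.\end{cases}$$
Our main result identifies $\Phi_t$ with the squared norm. All proofs are in Appendix A.

**Theorem 4.1 (Norm of powers).** *Let $W$ be complex Glorot, and let $t=t(n)\ge1$ be any sequence of integers.*

1. *If $\kappa t\to0$ or $\kappa t/\log\log n\to\infty$, then $\|W^t\|^2/\Phi_t\to1$ in probability.*
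2. *If $\kappa t=O(1)$, this ratio lies between two positive constants w.h.p.*
3. *In every case, it lies between $(\log n)^{-C}$ and $(\log n)^C$ w.h.p., where $C$ is an absolute constant.*

The infinite-width value $L_t$ thus remains exact for all $t\ll\sqrt{n/\log n}$. For long sequences,
$$\|W^t\|=(1+o(1))\Big(\frac n{\log n}\Big)^{1/4}\rho^t.$$
Worst-case explosion starts before average-case explosion. At $t=\sqrt n$, the mean squared singular value is still bounded, while $\rho^t=\exp((\tfrac12+o(1))\sqrt{\log n})$.

The long-sequence formula comes from a description of the whole matrix.

**Theorem 4.2 (Reduction to a diagonal recurrence).** *There are absolute constants $\delta_0,C_0>0$ such that the following holds w.h.p. for each fixed $\delta\in(0,\delta_0)$. There exist $1\le m\le n^{2\delta}$ and matrices $X\in\mathbb C^{n\times m}$, $Y\in\mathbb C^{m\times n}$, with all singular values within $C_0\sqrt\delta$ of one, such that*
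$$\big\|W^t-\kappa^{-1/2}X\,\mathrm{diag}(\lambda_1^t,\dots,\lambda_m^t)\,Y\big\|\le(\log n)^3\,\kappa^{-1/2}\rho^t\,e^{-\delta\kappa t/5}$$
*simultaneously for all integers $t\ge0$.*

**Connection to diagonal initialization.** Bar et al. also initialize diagonal recurrences with the eigenvalues of a dense sample. Theorem 4.2 shows that this reproduces the dominant long-range modes, but omits their common gain $\kappa^{-1/2}$.

## 5 Hidden States under Arbitrary Inputs

### 5.1 Standard Glorot Initialization

**Corollary 5.1 (Worst-case hidden state).** *If $\kappa t/\log\log n\to\infty$, then*
$$\sup_{\|x_1\|,\dots,\|x_t\|\le1}\|h_t\|=(2+o(1))\Big(\frac n{\log n}\Big)^{3/4}\rho^t.$$
*The supremum is asymptotically attained by $x_s=e^{\mathrm is\theta}x$, where $\theta=\arg\lambda_1$ and $x$ is a unit vector depending on $W$.*

No assumption is made on the temporal structure of the inputs.

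### 5.2 Rescaled Glorot Initialization

Rescaling removes the exponential factor over a long range of lengths, but leaves the prefactor. By Theorems 3.1 and 4.1,
$$\|\widetilde W^t\|=(1+o(1))\Big(\frac n{\log n}\Big)^{1/4}\qquad\text{when}\quad\frac{\log\log n}{\kappa}\ll t\ll\sqrt{n\log n}.$$

On the event $\zeta_n<\alpha$, set
$$H=\max_{|z|=1}\|(z-\widetilde W)^{-1}\|.$$
By Plancherel's theorem, $H^2$ is the supremum of $\sum_t\|h_t\|^2/\sum_t\|x_t\|^2$ for the rescaled recurrence. Moreover, $1/H$ is the least operator norm of a perturbation that brings an eigenvalue of $\widetilde W$ to the unit circle.

**Theorem 5.2 (Gain and stability margin).** *Conditionally on $\zeta_n<\alpha$,*
$$\frac1H=(1+o(1))\,\frac{\alpha-\zeta_n}{2\,n^{3/4}(\log n)^{1/4}}.$$

Theorem 3.1 now gives the limiting law. The margin is smaller than the gap between the spectrum and the unit circle by a factor $(n/\log n)^{1/4}$.

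## 6 A Length Barrier for Gaussian Initializations

We next ask whether a different covariance can do better. A *complex Gaussian initialization* is a matrix $W=\sum_ig_iA_i$, where the $A_i\in\mathbb C^{n\times n}$ are deterministic and the $g_i$ are independent standard complex Gaussians. We call it *$K$-norm-preserving up to length $t$* if
$$K^{-1}\|x\|^2\le\mathbb E\|W^kx\|^2\le K\|x\|^2\qquad\text{for all }x\in\mathbb C^n,\ 0\le k\le t.$$

**Theorem 6.1 (Gaussian length barrier).** *Let $W$ be a complex Gaussian initialization that is $K$-norm-preserving up to length $t$.*

1. *Its Jacobian satisfies $\frac1n\mathbb E\operatorname{Tr}\big[(W^{*t}W^t)^2\big]\ge(t+1)/K^8$.*
2. *Suppose $t$ is even and the input is constant, $x_s\equiv x\sim\mathcal N_{\mathbb C}(0,I)$, independent of $W$. Then*
$$\frac{\mathbb E\|h_t\|^4}{(\mathbb E\|h_t\|^2)^2}\ge\frac{t^2}{16K^{10}n}.$$

*Glorot initialization satisfies the hypothesis with $K=e^{3t^4/n^2}$, and its ratio in part 2 is at most $e^{2t^2/n}$.*

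Bounded $K$ and bounded relative variance therefore force $t=O(\sqrt n)$, and Glorot attains this order. The constant in part 1 is also sharp, since $t+1$ is the infinite-width value for Glorot.

## 7 Conclusion

We determined the worst-case growth of a complex Glorot recurrence on both sides of a transition at length $\sqrt{n/\log n}$. Beyond it, a small set of eigenvalues dominates, each with gain close to $(n/\log n)^{1/4}$. This gain survives rescaling and sets the stability margin. In the moment sense, passing the length $\sqrt n$ requires leaving the class of complex Gaussian initializations.

**Limitations and Future Work.** We do not identify the exact asymptotics when $\kappa t$ lies between a constant and $O(\log\log n)$, and $\Phi_t$ may need a correction there. Theorem 6.1 concerns moments, so it does not exclude schemes whose failures occur only on rare events. All results are for complex weights at initialization. Real weights require further ideas. For example, real Gaussian combinations of anticommuting symmetric involutions are scalar multiples of orthogonal matrices, and they violate part 1 of Theorem 6.1.

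## A Proofs

### A.1 Short Sequences

We use two facts about a circular element $\mathbf c$ (Oravecz, 2001; Larsen, 2002). First, $\|\mathbf c^t\|^2=L_t$. Second, the $p$-th moment of $\mathbf c^{*t}\mathbf c^t$ is $\frac1{tp+1}\binom{(t+1)p}{p}$, so $\mathbf c^t$ has $L^2$ norm one. The trace of a word in $\mathbf c,\mathbf c^*$ counts its noncrossing pairings of $\mathbf c$ with $\mathbf c^*$.

We have $t\le L_t\le4t$ for $t\ge1$. With $L_0=1$, the function $t\mapsto\log L_t$ is increasing and concave on $[0,\infty)$. A *run* of a cyclic word is a maximal block of equal letters.

**Lemma A.1.** *Let $w$ be a cyclic word with $N$ letters $W$, $N$ letters $W^*$, and at most $2p$ runs. If $1\le N\le pt$ with $t\ge1$, then*
$$\mathbb E\operatorname{Tr}w\le nL_t^{p-1}\exp(3p^3t^4/n^2).$$

*Proof.* Let $\pi$ be the cyclic successor permutation of the letters. By Wick's formula,
$$\mathbb E\operatorname{Tr}w=\sum_{g\ge0}M_g(\pi)\,n^{1-2g}.$$
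Here $M_g(\pi)$ counts pairings $\beta$ of $W$ with $W^*$ for which $\sigma=\pi\beta$ has $N+1-2g$ cycles.

Following Chapuy (2011), label the letters so that $\pi=(1\,2\,\cdots\,2N)$, and call $x$ a descent if $\sigma(x)\le x$. In each pair $\{x<y\}$ of $\beta$, the point $y$ is a descent, and $x$ is one exactly when $y=2N$. Hence there are $N+1$ descents. Each cycle of $\sigma$ has exactly one descent leading to its minimum, which leaves $2g$ others.

For each of these remaining descents $x$, let $\mu$ be the minimum of its cycle. Then $\mu<\sigma(x)<x$, and these three points have opposite cyclic orders under $\pi$ and $\sigma$. Different $x$ give different triples. Let $\theta$ be the 3-cycle on the triple that follows the order of $\pi$. Then $\theta\pi$ is a single cycle, whereas $\theta\pi\beta$ has two more cycles than $\sigma$. Therefore
$$2g\,M_g(\pi)\le\sum_{\text{triples}}M_{g-1}(\theta\pi).\tag{1}$$

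There are at most $(2pt)^3/6$ triples. Replacing $\pi$ by $\theta\pi$ changes three successors. The number of runs is even, so it grows by at most two.

After $g$ applications of (1), we need $M_0$ for words with at most $2(p+g)$ runs. Pad with empty runs to reach this number. Apply Hölder's inequality to the corresponding word in $\mathbf c$, using $L^2$ norms for the two longest runs and operator norms for the rest. The remaining runs have mean length at most $t$, so concavity gives $M_0\le L_t^{p+g-1}$. Thus
$$M_g(\pi)\le\frac{L_t^{p-1}}{g!}\Big(\frac{(2pt)^3L_t}{12}\Big)^g.$$
Summing over $g$ and using $L_t\le4t$ proves the lemma. ∎

**Lemma A.2.** *If $t=o(\sqrt n)$, then $\|W^t\|^2\ge(1-o(1))L_t$.*

*Proof.* Fix $p\ge1$ and let $S_p=\operatorname{Tr}[(W^{*t}W^t)^p]$. All Wick terms are nonnegative. Keeping the noncrossing ones and using the standard estimate $\binom{(t+1)p}{p}\ge L_t^p/\sqrt{8p}$ gives
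$$\mathbb ES_p\ge nL_t^{p-1}/(6p^{3/2}).$$

The variance of $S_p$ is the sum over pairings that connect two copies of the trace. Choose a connecting pair, in at most $(2pt)^2$ ways. Contracting it gives $1/n$ times a single trace with $N=2pt-1$ and at most $4p+2$ runs. By Lemma A.1,
$$\operatorname{Var}S_p=O_p(t^2L_t^{2p}),\qquad\frac{\operatorname{Var}S_p}{(\mathbb ES_p)^2}=O_p(t^4/n^2)\to0,$$
where the constants depend only on $p$. Also $n\le\mathbb ES_1\le n e^{3t^4/n^2}$. Hence, w.h.p.,
$$\|W^t\|^{2p-2}\ge S_p/S_1\ge L_t^{p-1}/(7p^{3/2}).$$
Take the $(p-1)$-th root with $p$ arbitrarily large. ∎

### A.2 Reduction to a Diagonal Recurrence (Theorem 4.2)

Fix $\delta<\delta_0\le1/100$. The constants $c_0,C_0$ are absolute, while $c,C$ may depend on $\delta$. All may change between lines. By Theorem 3.1, we may assume $\rho^2=1+(1+o(1))\kappa$.

Call an eigenvalue *outer* if $|\lambda|^2>1+0.8\kappa$, and *inner* otherwise. Put
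$$\varepsilon_j=\max(\kappa,1-|\lambda_j|),\qquad a_j(z)=\frac1{n|z-\lambda_j|^2},\qquad\eta=\frac{\delta\kappa}{100}.$$
The sequence $\varepsilon_j$ is nondecreasing. Define
$$\mathcal A=\{z:1+0.9\kappa\le|z|^2\le1+2\kappa\},\qquad\mathcal A^\circ=\{z\in\mathcal A:\min_j|z-\lambda_j|\ge\eta\}.$$
For $z\in\mathcal A^\circ$, we have $|z-\lambda_j|\ge c\varepsilon_j$ and $a_j(z)\le C/\log n$.

#### Step 1: Eigenvalue estimates

**Lemma A.3.** *The following hold w.h.p.*

(i) *Outer eigenvalues are pairwise at least $n^{-2/5}$ apart. At most $n^{2\delta}$ of them satisfy $|\lambda|^2>1+(1-\delta)\kappa$.*

(ii) *For all $z\in\mathcal A^\circ$, all $i$, and all $\varepsilon\ge\kappa$,*
$$\Big|\sum_{j\ge i}a_j(z)-\log\frac1{\varepsilon_i}\Big|\le C,\qquad\sum_ja_j(z)^2\le\frac C{\log n},\qquad\sum_{j:\,\varepsilon_j\le\varepsilon}\frac1{n|z-\lambda_j|}\le C\varepsilon\log n.$$

(iii) *Whenever $|\lambda_i|^2>1+(1-\delta)\kappa$, the numbers $a_j=a_j(\lambda_i)$, $j\ne i$, satisfy*
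$$\max_ja_j+\sum_ja_j^2\le\frac{C_0}{\log n},\qquad\sum_{\rm outer}a_j\le C_0n^{-1/5},\qquad\Big|\sum_{\rm inner}a_j-\log\frac1\kappa\Big|\le C_0\sqrt\delta.$$

*Proof.* The eigenvalues form a determinantal process with a Hermitian projection kernel $\mathcal K$ (Hough et al., 2009). Its intensity measure $\nu$ has density $\frac n\pi q(|\lambda|^2)$, where $q(u)=\mathbb P(\xi>nu)$ and $\xi\sim\mathrm{Gamma}(n,1)$. The two-point intensity is at most the product of the one-point intensities. For bounded real $f$, the inequality $\det(I+A)\le e^{\operatorname{Tr}A}$ for Hermitian $A\succeq-I$ gives
$$\mathbb E\exp\Big(\sum_jf(\lambda_j)\Big)\le\exp\Big(\int(e^f-1)\,d\nu\Big).\tag{2}$$

For $u>1$, we have $q(u)\le e^{-n(u-1-\log u)}$. Thus, for $x\in[0.8,1]$, the expected number of eigenvalues with $|\lambda|^2>1+x\kappa$ is at most $C_0n^{(1-x^2)/2}$. By rotational invariance, the expected number of outer pairs closer than $n^{-2/5}$ is $O(n^{0.36-0.4})$. Markov's inequality proves (i).

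For $z\in\mathcal A$ and $0\le s\le1+0.8\kappa$, let
$$f(\lambda)=\frac{\mathbf 1\{|\lambda|^2\le s\}}{n|z-\lambda|^2},\qquad F=\sum_jf(\lambda_j).$$
Both $\sup f$ and $\int f^2d\nu$ are at most $C_0/(n\kappa^2)=C_0/\log n$. So (2) yields
$$\mathbb Ee^{\theta(F-\mathbb EF)}\le e^{C_0\theta^2/\log n}\qquad(|\theta|\le\log n).\tag{3}$$
We also have $\int_0^\infty|q(u)-\mathbf 1_{u<1}|\,du=\mathbb E|\xi/n-1|\le n^{-1/2}$. Angular integration therefore gives
$$\mathbb EF=\int_0^s\frac{q(u)\,du}{|z|^2-u}=\log\frac{|z|^2}{|z|^2-\min(s,1)}+O\Big(\frac1{\sqrt{\log n}}\Big).\tag{4}$$

Use (3) with $\theta=\pm\log n$, and take a union bound over an $n^{-3}$-net of $z$. For $s$, use the value $1+0.8\kappa$ and the values for which $1-\sqrt s$ is dyadic and at least $\kappa/2$. Since $F$ is monotone in $s$, this proves the first bound in (ii) for the inner eigenvalues. It holds on all of $\mathcal A$, with an absolute constant.

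In particular, the inner $a_j$ have sum $O(1)$ in each shell $\varepsilon\le\varepsilon_j<2\varepsilon$, where each is $O(1/(n\varepsilon^2))$. Hence $\sum_{\rm inner}a_j^2\le C_0/\log n$.

In the third sum of (ii), each inner term is at most $C_0\kappa/\log n$, and the mean of their sum is at most $C_0\varepsilon\log n$. Apply (2) after multiplying the summand by $(\log n)/\varepsilon$, and take a union bound over the net and dyadic $\varepsilon$.

The outer eigenvalues lie in an annulus of width $O(\kappa)$ and are separated by (i). Apart from the one nearest to $z$, they contribute $O(n^{-1/5})$ to $\sum_j a_j$ and $O(n^{-3/5}\log n)$ to the third sum. On $\mathcal A^\circ$, the nearest one contributes at most $C/\log n$ and $C\kappa$, respectively. This proves (ii) and the first two claims of (iii).

For the last claim, condition the process to contain $z$. The other points are determinantal with projection kernel
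$$\mathcal K(x,y)-\mathcal K(x,z)\mathcal K(z,y)/\mathcal K(z,z)$$
(Shirai and Takahashi, 2003). Their intensity is at most $\nu$ and has total mass smaller by one. Consequently, (3) and (4) remain valid.

Take $s=1+0.8\kappa$ and $\big||z|^2-1-\kappa\big|\le\delta\kappa$. By (4), the mean is $\log(1/\kappa)+O(\delta)+o(1)$. By (3), a deviation of $C_0\sqrt\delta$ has probability at most $2n^{-3\delta}$, provided $\delta_0$ is small. The expected number of eigenvalues violating the claim is therefore $O(n^{\delta-3\delta})$. ∎

#### Step 2: Rows of the resolvent

Write the Schur decomposition as $W=UTU^*$, with $T_{jj}=\lambda_j$. Given the eigenvalues, the entries above the diagonal are independent $\mathcal N_{\mathbb C}(0,1/n)$ variables (Hough et al., 2009). From now on, condition on eigenvalues satisfying Lemma A.3.

Let $v_j=v_j(z)$ be row $j$ of $(z-T)^{-1}$, and put
$$G_j=\sum_{l\ge j}v_l^*v_l,\qquad\varphi_j=\prod_{l\ge j}(1+a_l).$$
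By Lemma A.3(ii), $c/\varepsilon_j\le\varphi_j\le C/\varepsilon_j$ on $\mathcal A^\circ$.

Let $\mathcal F_j$ be generated by rows $j,\dots,n$ of $T$. The identity $(z-\lambda_j)v_j=e_j^*+\sum_{l>j}T_{jl}v_l$ shows that $v_j$ is $\mathcal F_j$-measurable and that
$$\mathbb E[v_j^*v_j\mid\mathcal F_{j+1}]=a_j\,(ne_je_j^*+G_{j+1}).\tag{5}$$

We can also reveal columns from left to right. For $l>j$, we have $(z-\lambda_l)v_{jl}=\sum_{k<l}v_{jk}T_{kl}$. Thus $v_{jl}$ is conditionally Gaussian with variance $a_l\sum_{k<l}|v_{jk}|^2$, and
$$\|v_j\|^2\overset d=|z-\lambda_j|^{-2}\prod_{l>j}(1+a_lE_l),\tag{6}$$
where the $E_l$ are independent standard exponentials. For such a variable $E$,
$$\mathbb E(1+aE)^\theta\le e^{\theta a+2\theta^2a^2}\qquad(1\le|\theta|\le1/(2a)).\tag{7}$$
For positive $\theta$, this follows from $1+x\le e^x$. For negative $\theta$, it follows from the second-order Taylor bound.

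Choose an even integer $p\sim c\log n$ such that $2pa_j\le1$ on $\mathcal A^\circ$. For a random matrix or vector $M$, write $\|M\|_{L^p}=(\mathbb E\|M\|^p)^{1/p}$. Note that $n^{1/p}\le C$. Equations (6) and (7) give
$$\|v_j(z)\|_{L^{2p}}^2\le\frac C{\varepsilon_j|z-\lambda_j|^2}\qquad(z\in\mathcal A^\circ).\tag{8}$$

We will use the noncommutative Burkholder–Gundy inequality (Pisier and Xu, 1997; Junge and Xu, 2005). For Hermitian martingale differences $D_j$ and $p\ge2$,
$$\Big(\mathbb E\operatorname{Tr}\Big|\sum_jD_j\Big|^p\Big)^{1/p}\le C_0p\,\Big(\mathbb E\operatorname{Tr}\Big(\sum_jD_j^2\Big)^{p/2}\Big)^{1/p}.$$
Suppose $Z_j\succeq0$ is $\mathcal F_j$-measurable and $\|Z_j\|_{L^p}\le b_j$. Write $\bar Z_j=\mathbb E[Z_j\mid\mathcal F_{j+1}]$. Then
$$\Big\|\sum_j(Z_j-\bar Z_j)\Big\|_{L^p}\le C\log n\,\Big\|\sum_jb_j(Z_j+\bar Z_j)\Big\|_{L^p}^{1/2}.\tag{9}$$
Indeed, $(Z_j-\bar Z_j)^2\preceq2\chi b_j(Z_j+\bar Z_j)$, where $\chi=\max_j\max(\|Z_j\|,\|\bar Z_j\|)/b_j$. Since $\|\chi\|_{L^p}\le(2n)^{1/p}\le C$, Cauchy–Schwarz gives (9).

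#### Step 3: The integrated resolvent

Start with the disc $|z|^2\le1+(1-\delta)\kappa$. Add a disc of radius $2\eta$ around each eigenvalue within $\eta$ of its boundary. Let $\Gamma$ be the boundary of the union.

By Lemma A.3(i), the added discs are far apart. Thus $\Gamma\subset\mathcal A^\circ$, and $\Gamma$ has length $O(s)$ inside every disc of radius $s$. Its maximal modulus $r$ satisfies $r^2\le1+(1-0.9\delta)\kappa$. Writing $\int$ for arc-length integration over $\Gamma$, we obtain
$$\int|z-\lambda_j|^{-1}\le C\log n,\qquad\int|z-\lambda_j|^{-2}\le C/\varepsilon_j.\tag{10}$$

We claim that $Q_i:=\int G_i$ satisfies
$$\|Q_i\|_{L^p}\le C\varepsilon_i^{-2}\log^3n.\tag{11}$$
Take $Z_j=\int v_j^*v_j/\varphi_j$. By (8) and (10), we may use $b_j=C/\varepsilon_j$. We have
$$\frac{G_j}{\varphi_j}-\frac{G_{j+1}}{\varphi_{j+1}}=\frac{v_j^*v_j-a_jG_{j+1}}{\varphi_j}.$$
Summing this identity and applying (5) gives
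$$c\varepsilon_iQ_i\preceq\int\frac{G_i}{\varphi_i}=\sum_{j\ge i}(Z_j-\bar Z_j)+\sum_{j\ge i}e_je_j^*\int\frac{na_j}{\varphi_j}.$$
The last matrix is diagonal with bounded entries. Since $b_j/\varphi_j\le C$ and $\sum_ja_j\le C\log n$,
$$\sum_{j\ge i}b_j(Z_j+\bar Z_j)\preceq C\varepsilon_i^{-1}I+C(\log n)Q_i.$$
By (9), the finite number $y=\|Q_i\|_{L^p}$ satisfies
$$\varepsilon_iy\le C+C\log n\,(\varepsilon_i^{-1}+y\log n)^{1/2}.$$
This implies (11).

#### Step 4: Eigenvalues inside the contour

Let
$$B_t=\frac1{2\pi\mathrm i}\oint_\Gamma z^t(z-T)^{-1}dz,$$
and denote its rows by $w_j$. This time take $Z_j=r^{-2t}w_j^*w_j$, so that $\sum_jZ_j=r^{-2t}B_t^*B_t$. By (8) and (10), we may use $b_j=C\kappa^{-1}\log^2n$.

Cauchy–Schwarz with weight $|z-\lambda_j|$ gives $Z_j\preceq C\log n\int|z-\lambda_j|\,v_j^*v_j$. Hence, by (5),
$$\bar Z_j\preceq C\log n\int\frac{ne_je_j^*+G_{j+1}}{n|z-\lambda_j|}.$$
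The terms containing $e_je_j^*$ sum to a matrix of norm at most $C\log^2n$.

For the other terms, consider a shell $\varepsilon\le\varepsilon_j<2\varepsilon$ with smallest index $i$. There $G_{j+1}\preceq G_i$, so Lemma A.3(ii) bounds the contribution of the shell by $C\varepsilon(\log^2n)Q_i$. Summing over dyadic $\varepsilon\ge\kappa$ and using (11) yields
$$\Big\|\sum_j\bar Z_j\Big\|_{L^p}\le y_0:=C\kappa^{-1}\log^5n.$$
By (9), the finite number $y=\|\sum_jZ_j\|_{L^p}$ satisfies
$$y\le y_0+C\log^2n\,\sqrt{(y+y_0)/\kappa}.$$
Therefore $y\le Cy_0$, uniformly in $t$.

Put $\bar r^2=1+(1-\delta/2)\kappa$. Since $\sum_{t\ge0}(r/\bar r)^{2tp}\le n$, Markov's inequality and a union bound show that, w.h.p.,
$$\|B_t\|\le C(\log n)^{5/2}\kappa^{-1/2}\,\bar r^{\,t}\qquad\text{for all }t\ge0.\tag{12}$$
Moreover, $\bar r\le\rho e^{-\delta\kappa/5}$ for large $n$.

#### Step 5: Eigenvalues outside the contour

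These eigenvalues are $\lambda_1,\dots,\lambda_m$, where $1\le m\le n^{2\delta}$. Let $u_i$ and $y_i$ be the right (column) and left (row) eigenvectors of $T$, each with $i$-th coordinate one. They are supported on indices at most $i$ and at least $i$, respectively. Hence $y_iu_i=1$, and
$$T^t=\sum_{i\le m}\lambda_i^tu_iy_i+B_t.\tag{13}$$

The argument for (6) gives
$$\|u_i\|^2\overset d=\prod_{j<i}(1+a_j(\lambda_i)E_j),\qquad\|y_i\|^2\overset d=\prod_{j>i}(1+a_j(\lambda_i)E_j).$$
By Lemma A.3(iii), $\mathbb E\sum_{i\le m}\|u_i-e_i\|^2=O(n^{2\delta-1/5})$. The matrix with columns $u_i$ therefore has singular values $1+o(1)$.

Next apply (7) with $\theta=\pm\sqrt\delta\log n$, which is allowed for small $\delta_0$. Together with Lemma A.3(iii), it shows that
$$\big|\kappa\|y_i\|^2-1\big|\le C_0\sqrt\delta\tag{14}$$
outside an event of probability $2n^{-3\delta}$. Thus (14) holds for all $i\le m$ w.h.p.

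It remains to show that the $y_i$ are nearly orthogonal. Fix $i<i'\le m$, and write $a_j=a_j(\lambda_i)$ and $a_j'=a_j(\lambda_{i'})$. Truncate $y_i$ and $y_{i'}$ to their first $j$ coordinates. Let $N_j,N_j'$ be their squared norms and $s_j$ their inner product. Initially,
$$\mathbb E|s_{i'}|^2=a_{i'}\mathbb EN_{i'-1}=O(n^{-1/5}).$$

For $j>i'$, the new coordinates are $g/(\lambda_i-\lambda_j)$ and $g'/(\lambda_{i'}-\lambda_j)$. Given the earlier columns, $g,g'$ are jointly complex Gaussian, with variances $N_{j-1}/n$ and $N_{j-1}'/n$ and covariance $s_{j-1}/n$. In particular, $g\bar g'$ has conditional variance $N_{j-1}N'_{j-1}/n^2$. Using $(1+\sqrt{aa'})^2\le(1+a)(1+a')$, we get
$$\mathbb E|s_j|^2\le(1+a_j)(1+a_j')\,\mathbb E|s_{j-1}|^2+a_ja_j'\,\mathbb E[N_{j-1}N_{j-1}'].$$

Cauchy–Schwarz and (7) give
$$\mathbb E[N_{j-1}N'_{j-1}]\le C\prod_{i'<l<j}(1+a_l)(1+a_l').$$
The separation of $\lambda_i$ and $\lambda_{i'}$ gives $\min(a_j,a_j')\le4n^{-1/5}$. Iterating the recursion,
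$$\mathbb E|y_iy_{i'}^*|^2\le C\kappa^{-2}\Big(n^{-1/5}+\sum_{j>i'}a_ja_j'\Big)\le C\kappa^{-2}n^{-1/5}\log n.$$
There are at most $n^{4\delta}$ pairs. Hence the off-diagonal part of $(\kappa y_iy_{i'}^*)_{i,i'\le m}$ has Frobenius norm $o(1)$.

Let $X$ have columns $Uu_i$, and let $Y$ have rows $\sqrt\kappa\,y_iU^*$. Their singular values are as claimed. Equations (12) and (13) complete the proof of Theorem 4.2. ∎

### A.3 Norm of Powers (Theorem 4.1)

Lemma A.1 and Markov's inequality give, for every integer $p\ge1$,
$$\mathbb P(\|W^t\|^2>e^uL_t)\le n\exp(-up+3p^3t^4/n^2).\tag{15}$$

Suppose $\kappa t\to0$. For fixed $u>0$, take $p=\lceil3u^{-1}\log n\rceil$. Then $p^2t^4/n^2\to0$, so the right side of (15) tends to zero. Lemma A.2 supplies the lower bound, and $\Phi_t=L_t$ w.h.p.

Suppose $\kappa t/\log\log n\to\infty$. The error in Theorem 4.2 is then $o(\kappa^{-1/2}\rho^t)$. Since $\delta$ is arbitrary,
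$$\|W^t\|^2=(1+o(1))\rho^{2t}/\kappa=(1+o(1))\Phi_t.$$
This proves part 1.

When $\rho\ge1$, evaluating the function that defines $\Phi_t$ at $r^2=\rho^2(1+1/t)$ gives
$$L_t\le\Phi_t\le\rho^{2t+2}L_t.\tag{16}$$
If $\kappa t=O(1)$, use (15) with $p=\lceil\log n\rceil$ and a large constant $u$. Together with Lemma A.2 and (16), this proves part 2.

For part 3, we may assume $\kappa t\ge2$, so that $\Phi_t$ is comparable to $\rho^{2t}/\kappa$. Fix $\delta$. Theorem 4.2 gives the upper bound, and also the lower bound when $\kappa t\ge20\delta^{-1}\log\log n$. For smaller $t$, we have $t=o(\sqrt n)$ and $\rho^{2t+2}\le(\log n)^C$. Lemma A.2 and (16) then give the lower bound. ∎

### A.4 Arbitrary Inputs (Corollary 5.1 and Theorem 5.2)

*Proof of Corollary 5.1.* Sum the decomposition (13) over $k<t$. By (12), the errors total $o(\kappa^{-3/2}\rho^t)$. The main term has norm at most
$$(1+O(\sqrt\delta))\,\kappa^{-1/2}\sum_{k<t}\rho^k=(2+O(\sqrt\delta)+o(1))\,\kappa^{-3/2}\rho^t.$$
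For the lower bound, take $x_s=e^{\mathrm is\arg\lambda_1}Uy_1^*/\|y_1\|$. Before multiplication by $X$, the first coordinate of the main term has modulus $\|y_1\|\sum_{k<t}\rho^k$. Apply (14) and the bound on the least singular value of $X$, and let $\delta\downarrow0$. ∎

*Proof of Theorem 5.2.* Write $R(z)=(z-T)^{-1}$. By (8) and Lemma A.3(ii), for $z\in\mathcal A^\circ$,
$$\big\|\,\|R(z)\|_F^2\,\big\|_{L^p}\le Cn\sum_j\frac{a_j(z)}{\varepsilon_j}\le\frac{Cn}\kappa.$$
Markov's inequality on an $n^{-3}$-net, followed by the resolvent identity, shows that $\|R(z)\|\le C\sqrt{n/\kappa}$ throughout $\mathcal A^\circ$ w.h.p.

A point of the circle $|z|=r_n$ outside $\mathcal A^\circ$ lies within $\eta$ of some $\lambda_i$ with $i\le m$. The function $R(z)-u_iy_i/(z-\lambda_i)$ is holomorphic on the disc of radius $\eta$ about $\lambda_i$. The boundary of that disc lies in $\mathcal A^\circ$. Since $\|u_iy_i\|/\eta\le C\kappa^{-3/2}\le C\sqrt{n/\kappa}$, the maximum principle bounds this function by $C\sqrt{n/\kappa}$.

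On the event $\rho<r_n$, we conclude from (14) that
$$\max_{|z|=r_n}\|R(z)\|=\frac{1+O(\sqrt\delta)}{\sqrt\kappa\,(r_n-\rho)}+O_\delta\big(\sqrt{n/\kappa}\big).$$
The lower bound is obtained at $z=r_n\lambda_1/\rho$. Now $r_n-\rho=(\alpha-\zeta_n)/\sqrt{4\gamma_nn}=o(n^{-1/2})$, so the additive error is negligible.

Finally, $H=r_n\max_{|z|=r_n}\|R(z)\|$ and $\gamma_n\sim\log n$. The event $\zeta_n<\alpha$ has probability bounded away from zero, so these estimates survive conditioning on it. Letting $\delta\downarrow0$ proves the theorem. ∎

### A.5 Gaussian Length Barrier (Theorem 6.1)

For random matrices, write $\langle P,Q\rangle=\mathbb E\operatorname{Tr}P^*Q$ and $|P|^2=\langle P,P\rangle$. Let $P,R,S$ be matrices whose entries are polynomials in the $g_i$, without conjugates. Let $\mathcal D$ be the adjoint of the map $S\mapsto RS$ on this space. Explicitly, $\mathcal D$ is obtained from $R^*$ by replacing each $\bar g_i$ with $\partial/\partial g_i$.

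Let $V={:}RR^*{:}$ be the Wick-ordered product. Expectations involving $V$ are computed by omitting all contractions between $R$ and $R^*$. Wick's formula gives
$$\langle V,PP^*\rangle=|\mathcal DP|^2,\qquad|V|^2=\|\mathbb ER^*R\|_F^2.\tag{17}$$
For the first identity, every letter of $R^*$ must pair with one of $P$, and every letter of $R$ with one of $P^*$. These contractions produce $\mathcal DP$ and its adjoint, whose letters then pair with each other. For the second, writing out indices gives
$$|V|^2=\sum_{a,a',d,d'}\mathbb E[\bar R_{a'd}R_{a'd'}]\,\mathbb E[R_{ad}\bar R_{ad'}]=\sum_{d,d'}|(\mathbb ER^*R)_{dd'}|^2.$$

By Cauchy–Schwarz, $|\langle P,RS\rangle|=|\langle\mathcal DP,S\rangle|\le|\mathcal DP|\,|S|$. Combining this with (17),
$$\frac{|\langle V,PP^*\rangle|^2}{|V|^2}\ge\frac{|\langle P,RS\rangle|^4}{|S|^4\,\|\mathbb ER^*R\|_F^2}.\tag{18}$$

**Part 1.** Take $P=W^t$, $R=W^j$ and $S=W^{t-j}$. The right side of (18) is at least
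$$\frac{(n/K)^4}{(Kn)^2K^2n}=\frac n{K^8}.$$
For $j=0,\dots,t$, the matrices $V$ lie in distinct Wiener chaoses, so they are orthogonal. Bessel's inequality proves the claim.

**Part 2.** Let $s=t/2$, and take
$$P=\sum_{k<t}W^k,\qquad R=S=\sum_{k<s}W^k.$$
Phase invariance gives $\mathbb EW^{*j}W^k=0$ for $j\ne k$. Hence
$$\langle P,RS\rangle\ge ns^2/K,\qquad|S|^2\le Kns,\qquad\|\mathbb ER^*R\|_F^2\le K^2s^2n.$$
By (18), $|PP^*|^2\ge ns^4/K^8$. Since $h_t=Px$, Jensen's inequality in $x$ gives
$$\mathbb E\|h_t\|^4\ge\mathbb E(\operatorname{Tr}PP^*)^2\ge|PP^*|^2\ge\frac{nt^4}{16K^8}.$$
Also $\mathbb E\|h_t\|^2\le Knt$. Dividing proves part 2.

**Sharpness.** For Glorot, $\mathbb EW^{*k}W^k$ is a multiple of the identity. For $k\le t$, this multiple lies between $1$ and $e^{3t^4/n^2}$, by the noncrossing term and Lemma A.1.

Let $y$ be an independent copy of $x$, and set $f_k=y^*W^kx$. The product $f_kf_{k'}$ has $N=k+k'+2$ summation indices. Each joins a row slot of $W$ or $x$ to a column slot of $W$ or $y^*$.

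A Wick pairing with $\overline{f_lf_{l'}}$ induces a second matching of these slots. The two matchings differ by a permutation $\sigma\in S_N$, and the pairing has weight $n^{\mathrm{cyc}(\sigma)-N+2}$. The permutation determines $(l,l')$ and the pairing, up to exchanging the two conjugated factors. For $k,k'<t$, it follows that
$$\sum_{l,l'}\mathbb E\big[f_kf_{k'}\overline{f_lf_{l'}}\big]\le2n^2\prod_{j<N}\Big(1+\frac jn\Big)\le2n^2e^{2t^2/n}.$$
Sum over $k,k'<t$ and use $\mathbb E|y^*h_t|^4=2\mathbb E\|h_t\|^4$. This gives $\mathbb E\|h_t\|^4\le n^2t^2e^{2t^2/n}$. Since $\mathbb E\|h_t\|^2\ge nt$, the proof is complete. ∎
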